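\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{itemsep=2pt,label=\textup{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dto}{\xrightarrow[]{d}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\LR}{\mathrm{LR}}
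\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\mathsf e}

\title{DETECTING THE FRACTIONAL COMPONENT OF A MIXED\\
FRACTIONAL ORNSTEIN--UHLENBECK PROCESS\\
UNDER HIGH-FREQUENCY OBSERVATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood theory of the mixed fractional Ornstein--Uhlenbeck process
\[
\dd X_t=-\alpha X_t\,\dd t+\tau\,\dd W_t+\sigma\,\dd B_t^H
\]
takes for granted that $\sigma>0$. We solve the problem of deciding whether this is so, from $n$ high-frequency observations over an arbitrary horizon, with all four parameters unknown. If $\sigma=0$, the likelihood ratio statistic minus $2\log\log\log n$ has an explicit Gumbel limit, and the maximum likelihood estimator of the non-existent Hurst index converges to $3/4$, the semimartingale threshold. On a fixed horizon it also converges to $3/4$ whenever the true index exceeds $3/4$. The sharp detection boundary, measured in Kullback--Leibler divergence, is $\log\log\log n$, and we find the limit of the minimax risk across it. With $m$ fractional components the boundary is $m\log\log\log n$. With no bound on their number it has order $\sqrt{\log\log n}$. The likelihood ratio test attains each of these boundaries.
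\end{abstract}

\section{Introduction}
Let $X$ be the mixed fractional Ornstein--Uhlenbeck (mfOU) process
\begin{equation}\label{eq:model}
\dd X_t=-\alpha X_t\,\dd t+\dd M_t,\qquad M_t=\tau W_t+\sigma B^H_t,\qquad X_0=0,
\end{equation}
driven by a Brownian motion $W$ and an independent fractional Brownian motion $B^H$. The data are
\[
X^{(n)}=(X_{\Delta_n},\dots,X_{n\Delta_n})^\top,\qquad \Delta_n\to0,
\]
and nothing is assumed about the horizon $T_n=n\Delta_n$. More generally, we let $M$ be a centered Gaussian process with stationary increments and
\begin{equation}\label{eq:multi}
\E M_t^2=\tau^2t+\int t^{2H}\,\mu(\dd H),
\end{equation}
where $\mu$ is a finite measure. Model \eqref{eq:model} is the case $\mu=\sigma^2\delta_H$. We ask when the data can reveal that $\mu\ne0$, and what maximum likelihood reports when $\mu=0$.

Three lines of work bear on these questions. The first concerns the noise. Cheridito \cite{Cheridito} proved that for $H>3/4$ the law of $\tau W+\sigma B^H$ on a bounded interval is equivalent to that of $\tau W$, and that for $H\le3/4$, $H\ne1/2$, the sum is not a semimartingale. See van Zanten \cite{vanZanten} and Cai, Chigansky and Kleptsyna \cite{CCK} for extensions, and Maleki Almani and Sottinen \cite{MS} for processes with many fractional components.

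The second is likelihood theory at regular parameter points. Chigansky and Kleptsyna studied the drift estimator of the mfOU process \cite{CK19} and proved local asymptotic normality (LAN) for the Hurst index of a continuously observed mixed fractional Brownian motion \cite{CK23}. For high-frequency data, Brouste and Fukasawa \cite{BF} proved LAN for fractional Gaussian noise, Chong and Mies \cite{CM} for stationary Gaussian arrays, and Cai and Shang \cite{CS} for mixed fractional Brownian motion. Chong, Delerue and Mies \cite{CDM} found minimax estimation rates for mixed semimartingales. Our starting point is the paper of Cai, Shang and Zhang \cite{CSZ} on the stationary mfOU model with $H>3/4$. Its sequel \cite{CSXZ} treats $H=3/4$ and tests $H\le3/4$ against $H>3/4$. Inference on $H$ in all these works presupposes that the fractional component is present. At $\sigma=0$ the Hurst index is not identified and the LAN expansions break down.

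The third is testing when a parameter exists only under the alternative. If that parameter ranges over a compact set, the likelihood ratio statistic usually converges to a functional of a Gaussian process; see Davies \cite{Davies}. For normal mixtures with unbounded means it diverges, as Hartigan \cite{Hartigan} discovered. Bickel and Chernoff \cite{BC} and Liu and Shao \cite{LS} identified the rate $\log\log n$ and a limit law of Darling--Erd\H os type. Zhang and Volgushev \cite{ZV} discuss unrestricted mixing distributions. Iterated logarithms also measure the cost of adaptation in signal detection \cite{Spokoiny,IS}, and tests against convex cones of Gaussian means are studied in \cite{WWG}.

We determine the null behavior of the exact likelihood ratio and the minimax detection boundary for one component, for $m$ components, and for an arbitrary measure $\mu$. Rough components and the second singular value $H=1/2$ are allowed. To our knowledge neither question had been answered for a mixed fractional model with unknown Hurst index. The answers involve $n$ alone, and not the mesh, the horizon, $\alpha$ or $\tau$.

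The mechanism is the following. At $\sigma=0$ the score for $\sigma^2$ is essentially $\sum_{k<n}k^{2H-2}\widehat\gamma(k)$, where $\widehat\gamma$ is the sample autocovariance of the innovations. This is a random Dirichlet series. Its variance is proportional to a truncation of $\zeta(4-4H)$, and the pole of the zeta function sits at $H=3/4$. Two scores are almost uncorrelated once the distances of their indices from $3/4$ differ by a large factor, down to distance $1/\log n$. (For Dirichlet series with independent coefficients this scaling limit is described in \cite{BDIM}.) So every neighborhood of $3/4$ contains of the order of $\log\log n$ nearly independent directions, although the range of $H$ is compact. The largest of them produces the third logarithm. Most of the work lies in passing from the scores to the global maximum of the likelihood, which is not locally quadratic for fixed $H>3/4$ and is not identifiable at $H=1/2$.

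\paragraph{Notation.}
For a sequence $g$, let $\cT(g)=(g(|i-j|))_{1\le i,j\le n}$. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and for $Z_n\sim\mathcal N(0,I)$ we put
\[
Q_n(A)=Z_n^\top AZ_n-\tr A.
\]
The total mass of a measure $\nu$ is $|\nu|$, and $\Phi$ is the standard normal distribution function. The constants $c,C>0$, and those implied by $\asymp$, depend only on the parameter ranges and, when it is finite, on $m$. Throughout, $n$ is sufficiently large.

Section~2 states the results and introduces the basic matrices. Section~3 collects facts on Gaussian quadratic forms and on the limit process. Section~4 analyzes the score directions. Section~5 expands the likelihood ratio and proves the null limit theorem, Section~6 establishes the detection boundaries, and Section~7 concludes.

\section{Main Results}
Fix $0<H_-<3/4<H_+<1$ and a nonempty compact set $\mathcal P\subset(0,\infty)^2$ of values of $(\alpha,\tau)$. Either of $\alpha,\tau$ may thus be known or unknown. To locate the source of the difficulty, we allow a neighborhood of $3/4$ to be removed. Let $0\le\delta_n\to0$ and put
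\[
\eps=\eps(H)=2H-\tfrac32,\qquad
\cH_n=\{H\in[H_-,H_+]:|\eps(H)|\ge\delta_n\},\qquad
\Lambda=\log\min\{\log n,\delta_n^{-1}\}.
\]
\emph{The main case is $\delta_n=0$, where $\cH_n=[H_-,H_+]$ and $\Lambda=\log\log n$.}

Let $\Theta_\infty$ be the set of $\theta=(\alpha,\tau,\mu)$ with $(\alpha,\tau)\in\mathcal P$ and $\mu$ a finite measure on $\cH_n$. Let $\Theta_m$ be the subset on which $\mu$ is carried by at most $m$ points, so that $\Theta_0$ is the null hypothesis. Write $P_\theta$, $\Sigma_n(\theta)$ and $\ell_n(\theta)$ for the law, covariance matrix and exact log-likelihood of $X^{(n)}$, and set
\[
\LR_n^{(m)}=2\Big(\sup_{\Theta_m}\ell_n-\sup_{\Theta_0}\ell_n\Big),\qquad m\in\{1,2,\dots,\infty\}.
\]
Let $\widehat H_n$ be the Hurst index of any maximizer of $\ell_n$ over $\Theta_1$.

\begin{theorem}[Behavior under the null]\label{thm:null}
Let $\Delta_n\to0$. Under any sequence of parameters in $\Theta_0$ the following hold.
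\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $x\in\R$,
\[
P\big(\LR_n^{(1)}-2\log\Lambda\le x\big)\to\exp\Big(-\frac1{2\pi}e^{-x/2}\Big).
\]
\item $\widehat H_n\to3/4$ in probability. More precisely,
\[
\Big(\sgn(\widehat H_n-\tfrac34),\ \frac1\Lambda\log\frac1{|\widehat H_n-3/4|}\Big)
\]
converges in law to the uniform distribution on $\{-1,1\}\times[0,1]$.
\item For every finite $m$, $\LR_n^{(m)}=2m\log\Lambda+O_P(1)$.
\item There are an absolute constant $\kappa>0$ and numbers $\varsigma_n\asymp\sqrt\Lambda$, depending only on $\Lambda$, such that
\[
(\LR_n^{(\infty)}-\kappa\Lambda)/\varsigma_n\dto\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

We measure the strength of an alternative by its Kullback--Leibler divergence from the null hypothesis,
\[
K_n(\theta)=\min_{\theta_0\in\Theta_0}\KL(P_\theta\,\|\,P_{\theta_0}).
\]
The minimax risk at separation $k$ is the following infimum over all tests $\varphi$:
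\[
\mathcal R_n(m,k)=\inf_\varphi\Big\{\sup_{\theta\in\Theta_0}\E_\theta\varphi+\sup_{\theta\in\Theta_m,\ K_n(\theta)\ge k}\E_\theta(1-\varphi)\Big\}.
\]

\begin{theorem}[Detection boundary]\label{thm:detect}
Let $\Delta_n\to0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For finite $m\ge1$, the risk $\mathcal R_n(m,zm\log\Lambda)$ tends to $1$ if $0<z<1$ and to $0$ if $z>1$.
\item If $\sqrt{2k_n}=\sqrt{2\log\Lambda}+x$ with $x\in\R$ fixed, then $\mathcal R_n(1,k_n)\to\Phi(-x)$.
\item The risk $\mathcal R_n(\infty,k_n)$ tends to $1$ if $k_n/\sqrt\Lambda\to0$ and to $0$ if $k_n/\sqrt\Lambda\to\infty$.
\end{enumerate}
In \textup{(i)} and \textup{(iii)}, vanishing risk is attained by rejecting for large values of $\LR_n^{(m)}$.
\end{theorem}

Cheridito's theorem implies that an index $H>3/4$ cannot be estimated consistently on a fixed horizon. Theorem~\ref{thm:null} shows what the maximum likelihood estimator does instead.

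\begin{corollary}\label{cor:fixed}
Let $T_n=T$ be fixed and $\delta_n=0$. If the data follow \eqref{eq:model} with $(\alpha,\tau)\in\mathcal P$, any $\sigma>0$ and any $H\in(3/4,1)$, then $\widehat H_n\to3/4$ in probability.
\end{corollary}

\begin{proof}
By \cite{Cheridito}, the law of $(X_t)_{t\le T}$ is equivalent to its law under $(\alpha,\tau,0)$. Convergence in probability is preserved by an absolutely continuous change of measure.
\end{proof}

\begin{remark}[Order selection]
Suppose that $m\in\{0,\dots,\bar m\}$ is chosen by maximizing $2\sup_{\Theta_m}\ell_n-m\pi_n$, with $\bar m\ge1$ fixed and $\delta_n=0$. By Theorem~\ref{thm:null}(i) and (iii), a true null is selected with probability tending to one if and only if $\pi_n-2\log\log\log n\to+\infty$. A bounded penalty, such as Akaike's, selects $\bar m$ spurious components with probability tending to one.
\end{remark}

\begin{remark}[The cost of not knowing $H$]
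The theorems show that searching to within distance $\delta_n\ge1/\log n$ of $3/4$ costs $\log\log(1/\delta_n)$ per component. If $\cH_n$ is replaced by a fixed compact subset of $(0,1)\setminus\{3/4\}$, there is no diverging cost. Indeed, Proposition~\ref{prop:local} with bounded $J$ then gives $\LR_n^{(\infty)}=O_P(1)$ under the null, and by Lemma~\ref{lem:power} every sequence of alternatives with $K_n\to\infty$ is detected.
\end{remark}

\subsection{The basic matrices}
Fix a \emph{base point} $\theta_0=(\alpha_0,\tau_0,0)\in\Theta_0$. It may depend on $n$, and all estimates are uniform in it. Write $\Delta=\Delta_n$, $a=\alpha\Delta$ and $a_0=\alpha_0\Delta$, and put
\[
\phi(a)=\frac{1-e^{-2a}}{2a},\qquad e_a(s)=\phi(a)^{-1/2}e^{-a(1-s)}\mathbf 1_{[0,1]}(s).
\]
Let $\gamma_{a,H}$ be the autocovariance of the stationary sequence $\int e_a(s-k)\,\dd B^H_s$, $k\in\mathbb Z$. If $\Pi$ is the lower shift matrix, the entries of $(I-e^{-a}\Pi)X^{(n)}$ are $\int_{(k-1)\Delta}^{k\Delta}e^{-\alpha(k\Delta-s)}\dd M_s$. Hence
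\[
Z_n=(\tau_0^2\Delta\phi(a_0))^{-1/2}(I-e^{-a_0}\Pi)X^{(n)}
\]
is standard normal under $P_{\theta_0}$. Under $P_\theta$ its covariance is
\begin{equation}\label{eq:S}
I+S_\theta=U_\alpha^{-1}\Gamma_\theta U_\alpha^{-\top},\qquad
\Gamma_\theta=\beta\Big(\tau^2I+\int\Delta^{2H-1}\cT(\gamma_{a,H})\,\mu(\dd H)\Big),
\end{equation}
where $U_\alpha=(I-e^{-a}\Pi)(I-e^{-a_0}\Pi)^{-1}$ and $\beta=\phi(a)/(\tau_0^2\phi(a_0))\asymp1$. With
\[
G_\theta=I-(I+S_\theta)^{-1},\qquad \psi(S)=\log\det(I+S)-\tr\big(I-(I+S)^{-1}\big),
\]
the log-likelihood ratio is exactly
\begin{equation}\label{eq:L}
\cL(\theta):=2\big(\ell_n(\theta)-\ell_n(\theta_0)\big)=Q_n(G_\theta)-\psi(S_\theta).
\end{equation}

We now choose coordinates that remove the singularity at $H=1/2$. For $k\ge1$ the supports of $e_a$ and $e_a(\cdot-k)$ do not overlap, so for every $H\in(0,1)$ we have $\gamma_{a,H}(k)=H(2H-1)g_{a,H}(k)$, where
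\[
g_{a,H}(k)=\int_{-1}^1w_a(x)(k+x)^{2H-2}\,\dd x,\qquad w_a(x)=\frac{\sinh(a(1-|x|))}{\sinh a}.
\]
Define, with both sequences equal to zero at $k=0$,
\[
b_{a,H}(k)=\frac{g_{a,H}(k)}{g_{a,H}(1)},\qquad
c_{a,H}(k)=\frac{b_{a,H}(k)-b_{a,1/2}(k)}{H-1/2}.
\]
At $H=1/2$ the quotient is read as a derivative. Note that $b_{a,H}(1)=1$ and $c_{a,H}(1)=0$. The basic matrices are
\[
B_a=\cT(b_{a,1/2}),\qquad D_{a,H}=\frac{\cT(c_{a,H})}{s_n(H)},\qquad F_\alpha=U_\alpha U_\alpha^\top-I,
\]
where $s_n(H)=\nF{\cT(c_{a_0,H})}/\sqrt2$. We put $D_a(\nu)=\int D_{a,H}\,\nu(\dd H)$ and omit the index $a$ when $a=a_0$. Thus $\frac12Q_n(D_H)$ has variance one. Since
\[
\cT(\gamma_{a,H})=\gamma_{a,H}(0)I+\gamma_{a,H}(1)B_a+\gamma_{a,H}(1)(H-\tfrac12)s_n(H)D_{a,H},
\]
there are real numbers $v=v(\theta)$ and $y=y(\theta)$ such that
\begin{equation}\label{eq:decomp}
\Gamma_\theta=(1+v)I+yB_a+D_a(\nu),\qquad U_\alpha S_\theta U_\alpha^\top=vI+yB_a+D_a(\nu)-F_\alpha.
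\end{equation}
Here $\nu$ is the \emph{rescaled version} of $\mu$,
\begin{equation}\label{eq:nu}
\nu(\dd H)=\beta\Delta^{2H-1}\gamma_{a,H}(1)(H-\tfrac12)s_n(H)\,\mu(\dd H).
\end{equation}
It is nonnegative on both sides of $1/2$, because $\gamma_{a,H}(1)$ has the sign of $H-1/2$. The \emph{size} of $\theta$ is
\[
|\theta|_n=|\alpha-\alpha_0|\sqrt{T_n}+\sqrt n\,(|v|+|y|)+|\nu|.
\]

\section{Preliminaries: Gaussian quadratic forms and the limit process}
Let $\mathsf N(\mathcal A,\eta)$ be the number of Frobenius balls of radius $\eta$ needed to cover a set $\mathcal A$ of symmetric matrices.

\begin{lemma}\label{lem:max}
\begin{enumerate}
\item If $\nF A\le s$ for all $A\in\mathcal A$, then
\[
\E\sup_{A\in\mathcal A}|Q_n(A)|\le C\int_0^s\big(1+\log\mathsf N(\mathcal A,\eta)\big)\,\dd\eta.
\]
\item If $\mathcal A$ is a linear space of dimension $d$, then $\E\sup_{A\in\mathcal A\setminus\{0\}}Q_n(A)^2/\nF A^2=2d$.
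\end{enumerate}
\end{lemma}

\begin{proof}
The map $Q_n$ is linear, and the subexponential Orlicz norm of $Q_n(A)$ is at most $C\nF A$. So (a) is the chaining inequality \cite[Corollary~2.2.5]{vdVW}. In (b) the supremum equals $\sum_iQ_n(A_i)^2$ for an orthonormal basis $(A_i)$ of $\mathcal A$.
\end{proof}

The next lemma is the interpolation bound of \cite[Chapter~6]{NP}, specialized to quadratic forms.

\begin{lemma}\label{lem:stein}
Let $A_1,\dots,A_d$ be symmetric, $V_i=\frac12Q_n(A_i)$, and let $Y$ be a centered Gaussian vector in $\R^d$. If the second partial derivatives of $f\in C^2(\R^d)$ are bounded by $M$, then
\[
|\E f(V)-\E f(Y)|\le M\sum_{i,j}\Big(\big|\tfrac12\tr(A_iA_j)-\E Y_iY_j\big|+\nop{A_i}\nF{A_j}\Big).
\]
\end{lemma}

\begin{proof}
Take $Y$ independent of $Z_n$ and put $V_t=\sqrt t\,V+\sqrt{1-t}\,Y$. Gaussian integration by parts gives
\[
\frac{\dd}{\dd t}\E f(V_t)=\frac12\sum_{i,j}\E\Big[\partial_{ij}f(V_t)\big(\tfrac12Z_n^\top A_iA_jZ_n-\E Y_iY_j\big)\Big].
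\]
The variable $Z_n^\top A_iA_jZ_n$ has mean $\tr(A_iA_j)$ and variance at most $2\nF{A_iA_j}^2$.
\end{proof}

Let $\xi$ be the centered stationary Gaussian process with covariance $\varrho(t)=\sech(t/2)$. For a finite measure $\nu$ and a compact interval $E$, put
\begin{equation}\label{eq:q}
\|\nu\|_\varrho^2=\Var\int\xi\,\dd\nu,\qquad q(\nu)=2\int\xi\,\dd\nu-\|\nu\|_\varrho^2,\qquad \cW(E)=\sup_{\nu\text{ on }E}q(\nu).
\end{equation}

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item Let $E_1,E_2\subset[0,\Lambda]$ be non-overlapping intervals with $|E_i|/\Lambda\to u_i>0$. The variables $\max_{E_i}\xi_+^2-2\log\Lambda$ are asymptotically independent, with limiting distribution functions $\exp(-u_ie^{-x/2}/(4\pi))$.
\item The supremum $\cW(E)$ is attained at a measure of expected mass at most $C(1+|E|)$. There is a constant $\kappa>0$ such that $\E\cW(E)=\frac\kappa2|E|+O(1)$.
\item Let $\cW$ be the sum of two independent copies of $\cW(E)$. Then $2\E\cW\le\Var\,\cW\le4\E\cW$, and the standardization of $\cW$ is asymptotically normal as $|E|\to\infty$.
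\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $-\varrho''(0)=1/4$, upcrossings of the level $b$ have intensity $e^{-b^2/2}/(4\pi)$. As $\varrho(t)\log t\to0$, the claim is the classical limit theorem for maxima of smooth stationary Gaussian processes on disjoint intervals \cite[Chapters~8 and~9]{LLR}, with $b^2=2\log\Lambda+x$.

(b) We have $q(\nu)\le2|\nu|\max_E|\xi|-\varrho(|E|)|\nu|^2$, so a maximizer exists by weak compactness. It satisfies $\int\varrho(t-s)\,\nu(\dd s)=\xi(t)$ for $\nu$-almost all $t$. Since $\varrho>0$, every unit interval $E'$ has
\begin{equation}\label{eq:kkt}
\nu(E')\le\varrho(1)^{-1}\max_{E'}|\xi|.
\end{equation}
This bounds the mass. Put $w(t)=\E\cW([0,t])$. Positivity of $\varrho$ gives $w(s+t)\le w(s)+w(t)$. Conversely, let $\nu_1,\nu_2$ be maximizers on $[-s,0]$ and $[0,t]$. By \eqref{eq:kkt} and the exponential decay of $\varrho$, the expectation of $q(\nu_1)+q(\nu_2)-q(\nu_1+\nu_2)$ is bounded. Hence $w(s+t)\ge w(s)+w(t)-C$. Fekete's lemma gives $\frac\kappa2t\le w(t)\le\frac\kappa2t+C$ for some $\kappa\ge0$. Finally $w(t)\ge\E\max_{[0,t]}\xi_+^2\to\infty$, so $\kappa>0$.

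(c) If the measures are restricted to a finite set, $\cW$ becomes the squared norm of the projection of a standard Gaussian vector on a closed convex cone. Such a variable, with mean $d$, has variance in $[2d,4d]$ by \cite[Section~4]{MT}. Its standardization is within $C/\sqrt d$ of the normal law in total variation by \cite[Section~2]{GNP}. Let the finite sets increase to a dense set. The variables increase to $\cW$, and the bounds on the variance and on the Kolmogorov distance pass to the limit.
\end{proof}

\section{Analysis of the score functions}
We first describe the matrices $D_{a,H}$ over the whole range of $H$. We then show that a change of drift cannot imitate a fractional component. Last, we identify the score process near $3/4$.

\subsection{\texorpdfstring{The $H$-directions}{The H-directions}}
Put $r(H)=\max\{|\eps(H)|,1/\log n\}$ and $\bar\cH=[\min(H_-,1/2),H_+]$.

\begin{lemma}\label{lem:kernel}
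For $H\in\bar\cH$ and $k\ge2$,
\begin{equation}\label{eq:c}
c_{a,H}(k)\asymp\frac{\log k}{k}\int_0^1k^{s(2H-1)}\,\dd s.
\end{equation}
In particular $D_{a,H}$ has nonnegative entries, $c_{a,H}(k)\le C(k'/k)^2c_{a,H}(k')$ for $k'\ge k\ge2$, and
\begin{equation}\label{eq:sn}
s_n(H)\asymp n^{1/2+\eps_+}\,r(H)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $w_a(x)\asymp1-|x|$, we have $b_{a,H}(k)\asymp k^{2H-2}$ for $k\ge1$. Moreover $\partial_H\log b_{a,H}(k)=2(m_k-m_1)$, where $m_k$ is the mean of $\log x$ under the density proportional to $w_a(x-k)x^{2H-2}$ on $[k-1,k+1]$. For $k\ge2$ we have $m_k\asymp\log k$. For $k=1$ the density has mean at most $1$, because $w_a$ is even and $x^{2H-2}$ decreases. Jensen's inequality gives $m_1\le0$, and clearly $m_1\ge-C$. Thus $\partial_Hb_{a,H}(k)\asymp k^{2H-2}\log k$, and integration from $1/2$ to $H$ gives \eqref{eq:c}.

The right side of \eqref{eq:c}, multiplied by $k^2$, increases with $k$. If $H\le5/8$, then $c_{a,H}(k)\le Ck^{-3/4}$ and $c_{a,H}(2)\ge c$, so $s_n(H)\asymp\sqrt n$. If $H\ge5/8$, then $c_{a,H}(k)\asymp k^{\eps-1/2}$, so $s_n(H)^2\asymp n\int_1^nx^{2\eps-1}\dd x$. Both cases agree with \eqref{eq:sn}.
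\end{proof}

A \emph{cell} is a set $\{H\in\cH_n:|H-H_*|\le c_*r(H_*)\}$ with $H_*\in\cH_n$, where $c_*$ is a small constant fixed in the next proof. Each dyadic range of $|\eps|$, and also the range $|\eps|\le1/\log n$, is covered by $O(1)$ cells. Hence $\cH_n$ is covered by $O(\Lambda)$ cells.

Given $J\ge1$ cells, we consider two kinds of classes $\mathcal M$ of measures on their union, each with its own entropy function:
\[
\ent(x)=\begin{cases}J\log^2(2+x),&\mathcal M=\text{all finite measures},\\ \log(2+Jx),&\mathcal M=\text{measures carried by at most $m$ points}.\end{cases}
\]
In both cases $\int_0^s\ent(R/\eta)\,\dd\eta\le Cs\,\ent(R/s)$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item For $H,H'$ in the cell centered at $H_*$,
\[
\nF{D_{a,H}-D_{a',H'}}\le C\big(|a-a'|+|H-H'|/r(H_*)\big).
\]
Also $\nF{B_a}+\nF{\partial_aB_a}\le C\sqrt n$.
\item For $\nu\in\mathcal M$ we have $|\nu|\le2J\nF{D_a(\nu)}$.
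\item The set of all $D_a(\nu)$ with $\nu\in\mathcal M$, $|\nu|\le R$ and $(\alpha,\tau)\in\mathcal P$ has $\log\mathsf N(\cdot,\eta)\le C\ent(R/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_{a,H}(1)$ is analytic in $H$ and bounded away from zero on a fixed complex neighborhood of $\bar\cH$. Since $|\partial_aw_a(x)|\le C(1-|x|)$, on this neighborhood $|b_{a,H}(k)|+|\partial_ab_{a,H}(k)|\le Ck^{2\Re H-2}$. This gives the bounds on $B_a$. Using the maximum principle on a small disc around $1/2$, we also get
\begin{equation}\label{eq:complex}
|c_{a,H}(k)|+|\partial_ac_{a,H}(k)|\le C\big(k^{2\Re H-2}+k^{-3/4}\big).
\end{equation}
On the complex disc $|H-H_*|\le c_1r(H_*)$, with $c_1$ a small constant, consider the analytic function
\[
A_a(H)=n^{-2(H-H_*)\mathbf 1\{H_*>3/4\}}\,\cT(c_{a,H})/s_n(H_*).
\]
On this disc $r(\Re H)\asymp r(H_*)$, and $\Re\eps$ can change sign only if it is $O(1/\log n)$ throughout. Therefore \eqref{eq:complex} and \eqref{eq:sn} give $\nF{A_a(H)}+\nF{\partial_aA_a(H)}\le C$. By Cauchy's estimates we can fix $c_*\le c_1/2$ so that $\nF{A_{a_0}(H)-D_{H_*}}\le1/10$ on the cell. There
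\[
D_{a,H}=\sqrt2\,A_a(H)/\nF{A_{a_0}(H)},
\]
with denominator between $1$ and $2$. This proves (a).

Since $|a-a_0|\to0$, it also gives $\tr(D_{a,H}D_{H_*})\ge1$ on the cell. Outside the cell this trace is nonnegative. So each cell has $\nu$-mass at most $\tr(D_a(\nu)D_{H_*})\le\sqrt2\,\nF{D_a(\nu)}$, which proves (b).

For measures carried by $m$ points, (c) follows from (a). For general measures fix $a$ and truncate the Taylor series of $A_a$ after $p$ terms in each cell. Then $D_a(\nu)$ is within $CR2^{-p}$ of a ball of radius $CR$ in a fixed space of dimension at most $Jp$. Take $p\asymp\log(2+R/\eta)$, use the volume bound for covering this ball, and discretize $a$ by (a).
\end{proof}

\subsection{\texorpdfstring{The $\alpha$- and $\tau$-directions: global identifiability}{The alpha- and tau-directions: global identifiability}}
We have $U_\alpha=I+(e^{-a_0}-e^{-a})V$, where $V_{ij}=e^{-a_0(i-j-1)}\mathbf 1\{i>j\}$. Since $\nop V\le C/\Delta$ and $\nF V^2\le Cn/\Delta$, and since inverting $U_\alpha$ exchanges $\alpha$ and $\alpha_0$,
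\begin{equation}\label{eq:U}
\nop{U_\alpha^{\pm1}}\le C,\qquad \nF{U_\alpha^{\pm1}-U_{\alpha'}^{\pm1}}\le C|\alpha-\alpha'|\sqrt{T_n}.
\end{equation}
As $\Gamma_\theta\ge\beta\tau^2I$, it follows that
\begin{equation}\label{eq:below}
I+S_\theta\ge cI,\qquad \nF{G_\theta-G_{\theta'}}\le C\nF{S_\theta-S_{\theta'}},\qquad \psi(S_\theta)\ge c\nF{G_\theta}^2.
\end{equation}
The last bound holds because $-\log(1-x)-x\ge cx^2$ on $[-C,1)$. With $d=e^{-a_0}-e^{-a}$, a direct computation gives, for $k\ge1$,
\[
(F_\alpha)_{i+k,i}=de^{-a_0(k-1)}\Big(1+de^{-a_0}\frac{1-e^{-2a_0(i-1)}}{1-e^{-2a_0}}\Big).
\]
The bracket lies between $1$ and $(1-e^{-a-a_0})/(1-e^{-2a_0})\asymp1$. The diagonal entries are $O(d^2/\Delta)$. Thus
\begin{equation}\label{eq:F}
|(F_\alpha)_{ij}|\asymp|\alpha-\alpha_0|\Delta e^{-a_0|i-j|}\quad(i\ne j),\qquad |(F_\alpha)_{ii}|\le C|\alpha-\alpha_0|\Delta.
\end{equation}

\begin{lemma}\label{lem:ident}
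For all $\theta$ with $\mu\in\mathcal M$,
\[
\nF{S_\theta}\le C|\theta|_n,\qquad |\theta|_n\le CJ(1+\nF{S_\theta}).
\]
For $R\ge1$, the sets of the matrices $S_\theta$ and $G_\theta$ with $\mu\in\mathcal M$ and $|\theta|_n\le R$ have $\log\mathsf N(\cdot,\eta)\le C\ent(R^2/\eta)$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:decomp} and \eqref{eq:U}. On $\{|\theta|_n\le R\}$ the matrix $S_\theta$ is a $CR$-Lipschitz function of $(\alpha\sqrt{T_n},v\sqrt n,y\sqrt n,D_a(\nu))$. Lemma~\ref{lem:cells}(c) and \eqref{eq:below} give the entropy bound.

For the second inequality put $A=|\alpha-\alpha_0|\sqrt{T_n}$. The matrix $D_a(\nu)$ vanishes at lags $0$ and $1$. Reading \eqref{eq:decomp} at these two lags, and then at all lags, we get
\begin{equation}\label{eq:lags}
\sqrt n(|v|+|y|)+\nF{D_a(\nu)-F_\alpha}\le\mathcal E:=C\big(\nF{S_\theta}+A\sqrt\Delta\big).
\end{equation}
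It remains to separate $D_a(\nu)$, which decays polynomially in the lag, from $F_\alpha$, which decays exponentially. Let $\|\cdot\|_{[p]}$ be the Frobenius norm of the entries with lag in $[p,2p)$. Take $p=\lceil1/\Delta\rceil$ and an integer $j\ge2$, and suppose first that $4jp\le n$. By \eqref{eq:F} and Lemma~\ref{lem:kernel},
\[
\|F_\alpha\|_{[p]}\ge cA,\qquad \|F_\alpha\|_{[jp]}\le CAe^{-cj},\qquad \|D_a(\nu)\|_{[p]}\le Cj^2\|D_a(\nu)\|_{[jp]}.
\]
Together with \eqref{eq:lags} this yields $cA\le Cj^2(\mathcal E+Ae^{-cj})$. Fix $j$ so large that the last term is absorbed by the left side. For large $n$ the term $A\sqrt\Delta$ is absorbed as well, and $A\le C\nF{S_\theta}$. If instead $4jp>n$, then $T_n\le8j$ and $A\le C$.

In both cases $\nF{F_\alpha}\le CA\le C(1+\nF{S_\theta})$. Now \eqref{eq:lags} bounds $v$, $y$ and $\nF{D_a(\nu)}$, and Lemma~\ref{lem:cells}(b) bounds $|\nu|$.
\end{proof}

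The likelihood controls $G_\theta$ and not $S_\theta$. The next lemma links the two by showing that a very large eigenvalue of $S_\theta$ never occurs alone.

\begin{lemma}\label{lem:eig}
For all $\theta\in\Theta_\infty$ and $1\le k\le n/2$,
\[
\nop{I+S_\theta}\le Ck^{2H_+-1}\lambda_k(I+S_\theta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:U} it suffices to treat $\Gamma_\theta$. The spectral density of $\gamma_{a,H}$ is
\[
f_H(\lambda)=\Gamma(2H+1)\sin(\pi H)\sum_{j\in\mathbb Z}|\widehat e_a(\lambda+2\pi j)|^2|\lambda+2\pi j|^{1-2H},
\quad |\widehat e_a(\lambda)|^2=\frac{|e^{i\lambda}-e^{-a}|^2}{\phi(a)(a^2+\lambda^2)}.
\]
Hence $c|\lambda|^{1-2H}\le f_H(\lambda)\le C(1+|\lambda|^{1-2H})$ on $[-\pi,\pi]$. For a unit vector $x$, the number $x^\top\cT(\gamma_{a,H})x$ is the mean of $f_H$ under the probability density $|\sum_jx_je^{ij\lambda}|^2/(2\pi)$, which is at most $n$. Splitting at $|\lambda|=1/n$ gives $\nop{\cT(\gamma_{a,H})}\le Cn^{(2H-1)_+}$.

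The Toeplitz matrix with symbol $2-2\cos\lambda\asymp\lambda^2$ has eigenvalues $4\sin^2(\pi j/(2n+2))$, $1\le j\le n$. If $x$ is in the span of its $k$ lowest eigenvectors, the mean of $\lambda^2$ is at most $C(k/n)^2$. For every $H\ge1/2$, Jensen's inequality then gives $x^\top\cT(\gamma_{a,H})x\ge c(n/k)^{2H-1}$. If $x$ is in the span of its $k$ highest eigenvectors, the mean of $\lambda^2$ is at least $c$. Since $f_H\ge c\lambda^2$, we get $x^\top\cT(\gamma_{a,H})x\ge c$.

Write $\Gamma_\theta=\Gamma_++\Gamma_-$, where $\Gamma_+$ collects the Brownian term and the indices $H\ge1/2$. The two subspaces above do not depend on $H$. So the min--max principle gives $\lambda_k(\Gamma_\theta)\ge\lambda_k(\Gamma_\pm)\ge ck^{1-2H_+}\nop{\Gamma_\pm}$ for both signs.
\end{proof}

\subsection{\texorpdfstring{The critical window around $H=3/4$}{The critical window around H=3/4}}
Put $\omega=\log^2\Lambda$ and define the \emph{window}
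\[
\cI_n=\{H:\eps(H)=\pm e^{-t},\ \omega\le t\le\Lambda-\omega\}\subset\cH_n.
\]
We identify it with two copies of $[\omega,\Lambda-\omega]$. Its complement in $\cH_n$ is covered by $O(\omega)$ cells. From now on $\xi$ denotes the process on $\cI_n$ made of two independent copies of the process of Section~3, one on each side, and the notation \eqref{eq:q} is extended accordingly.

A deterministic quantity is \emph{negligible} if it is $O(\Lambda^{-p})$ for every $p$, uniformly in the parameters under discussion. We write $x\approx y$ if $x-y$ is negligible, in Frobenius norm for matrices. On the window $\sqrt{|\eps|}\le e^{-\omega/2}$ and $n^{-|\eps|}\le\exp(-e^\omega)$ are negligible.

\begin{lemma}\label{lem:window}
For $H,H'\in\cI_n$,
\begin{gather}
\nop{D_H}\le C\sqrt{|\eps|},\qquad \tfrac12\tr(D_HD_{H'})\approx\E\,\xi(H)\xi(H'),\label{eq:win1}\\
\tr D_H=0,\qquad |\tr(D_HB_a)|\le C\sqrt{n|\eps|},\qquad |\tr(D_HF_\alpha)|\le C|\alpha-\alpha_0|\sqrt{T_n|\eps|}.\label{eq:win2}
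\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernel}, the entries of $D_H$ at lag $k\ge1$ are at most $C\sqrt{|\eps|/(nk)}$, and the diagonal is zero. Summing along rows bounds the operator norm. Summing against $b_{a,1/2}(k)\le C/k$ and against \eqref{eq:F} gives \eqref{eq:win2}, since $\sum_kk^{-1/2}e^{-a_0k}\le C\Delta^{-1/2}$.

Next, $g_{a,H}(k)=k^{\eps-1/2}(\int w_a+O(1/k))$. So $c_{a_0,H}(k)$ is a positive multiple of $k^{\eps-1/2}+O(1/k)$. The error term contributes $O(\sqrt n)$ to the Frobenius norm, which is a negligible fraction of the total. We may therefore compute correlations with the sequences $k^{\eps-1/2}$. If $\eps$ and $\eps'$ have the same sign and $x=\eps+\eps'$, then
\begin{equation}\label{eq:zeta}
\sum_{k<n}\Big(1-\frac kn\Big)k^{x-1}=\frac{n^x-1}{x}+O(1+n^x)=\frac{n^{x_+}}{|x|}\,(1+\text{negligible}).
\end{equation}
Up to a negligible error, the correlation is thus $2\sqrt{\eps\eps'}/|\eps+\eps'|=\sech((t-t')/2)$. If $\eps>0>\eps'$, then $D_H$ has all but a fraction $O(n^{-|\eps|})$ of its squared norm on lags above $\sqrt n$. Likewise $D_{H'}$ has all but a fraction $O(n^{-|\eps'|})$ on lags at most $\sqrt n$. Their inner product is negligible.
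\end{proof}

\subsection{Joint Gaussian approximation of the scores}
\begin{proposition}\label{prop:coupling}
Put $\xi_n(H)=\frac12Q_n(D_H)$. The process $\xi$ can be realized on an extension of the probability space of $Z_n$ so that
\[
\sup_{\cI_n}|\xi_n-\xi|=o_P(\Lambda^{-10}).
\]
\end{proposition}

\begin{proof}
Equip $C(\cI_n)$ with the norm $\Lambda^{10}\|\cdot\|_\infty$. By Strassen's theorem and the comparison of the Prokhorov and bounded Lipschitz metrics \cite[Chapter~11]{Dudley}, it suffices to show that $\E f(\xi_n)-\E f(\xi)\to0$ uniformly over $1$-Lipschitz functionals with $|f|\le1$.

Let $\eta=\Lambda^{-11}$, and replace both processes by their linear interpolations on a grid of mesh at most $\eta$ in $t$, with $d=O(\Lambda^{12})$ points. The map $t\mapsto D_H$ is Lipschitz by Lemma~\ref{lem:cells}(a). So Lemma~\ref{lem:max}(a) bounds the expected uniform error for $\xi_n$ by $C\eta\log\Lambda$, and the same chaining bound holds for $\xi$. We may thus regard $f$ as a function on $\R^d$. Convolution with $\mathcal N(0,\eta^2I_d)$ changes it by at most $\Lambda^{10}\eta\sqrt{2\log(2d)}\to0$ and makes its second partial derivatives $O(\eta^{-2})$. By Lemma~\ref{lem:stein} and \eqref{eq:win1}, the remaining difference is $d^2\eta^{-2}$ times a negligible quantity.
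\end{proof}

\section{The likelihood ratio in high-frequency observation via matrix expansions}
Probabilities in this section refer to $P_{\theta_0}$ unless stated otherwise.

\subsection{Localization of the global maximum}
\begin{proposition}\label{prop:local}
Let $\mathcal M$ be a class of measures on $J$ cells and let $h\ge1$. With probability at least $1-2/n-C\ent(Jh)/h$, every $\theta$ with $\mu\in\mathcal M$ and $\cL(\theta)\ge0$ satisfies
\[
|\theta|_n\le CJh^3,\qquad \cL(\theta)\le h^2.
\]
\end{proposition}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$. The event $\|Z_n\|^2\le2n$ has probability at least $1-2/n$. On it, $G_\theta\le I$ and \eqref{eq:below} give
\[
\cL(\theta)=Z_n^\top G_\theta Z_n-\log\det(I+S_\theta)\le Cn-n'\log\lambda_{n'}(I+S_\theta).
\]
So we may restrict attention to the deterministic set on which $\lambda_{n'}(I+S_\theta)\le C$.

Suppose $\nF{G_\theta}\le s$ with $s\ge1$. At most $4s^2$ eigenvalues of $I+S_\theta$ exceed $2$. Lemma~\ref{lem:eig} with $k=\min(\lfloor4s^2\rfloor+1,n')$ gives $\nop{I+S_\theta}\le Cs^2$. Since $S_\theta=(I+S_\theta)G_\theta$, Lemma~\ref{lem:ident} gives $|\theta|_n\le CJs^3$. Its entropy bound and Lemma~\ref{lem:max}(a) now yield
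\begin{equation}\label{eq:ball}
\E\sup_{\nF{G_\theta}\le s}|Q_n(G_\theta)|\le Cs\,\ent(Js).
\end{equation}
If $\cL(\theta)\ge0$ and $s/2<\nF{G_\theta}\le s$, then $Q_n(G_\theta)\ge cs^2$ by \eqref{eq:L} and \eqref{eq:below}. The probability that such a $\theta$ exists is at most $C\ent(Js)/s$. Summing over $s=2^jh$, $j\ge1$, shows that $\cL(\theta)\ge0$ implies $\nF{G_\theta}\le h$, outside an event of probability $C\ent(Jh)/h$. Finally $\cL(\theta)\le Q_n(G_\theta)$, and we apply Markov's inequality to \eqref{eq:ball} with $s=h$.
\end{proof}

We use the proposition three times: with $J=O(\Lambda)$ and $h=\Lambda^2$, with $J=O(\omega)$ and $h=\omega^2$, and for $m$-point measures with $J=O(\omega)$ and $h=\log^2\omega$. With probability tending to one,
\begin{align}
|\theta|_n&\le\Lambda^8&&\text{for all }\theta\in\Theta_\infty\text{ with }\cL(\theta)\ge0,\label{eq:loc}\\
\cL(\theta)&\le\omega^4=o(\sqrt\Lambda)&&\text{for all }\theta\in\Theta_\infty\text{ with }\mu(\cI_n)=0,\label{eq:edge}\\
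\cL(\theta)&\le\log^4\omega=o(\log\Lambda)&&\text{for all }\theta\in\Theta_m\text{ with }\mu(\cI_n)=0.\label{eq:edgem}
\end{align}

\subsection{Matrix expansion of the likelihood ratio}
For $\theta=(\alpha,\tau,\mu)$ and a finite measure $\nu'$ on $\cI_n$, let $\theta\oplus\nu'=(\alpha,\tau,\mu+\mu')$, where $\mu'$ is the measure on $\cI_n$ whose rescaled version \eqref{eq:nu} is $\nu'$. The likelihood need not be quadratic in $\theta$, but it is asymptotically quadratic in $\nu'$.

\begin{proposition}\label{prop:expand}
The sizes of $\theta$ and $\theta'=\theta\oplus\nu'$ differ by at most $2|\nu'|$. If $|\theta|_n\le\Lambda^9$ and $|\nu'|\le\Lambda^9$, the following hold.
\begin{enumerate}
\item $S_{\theta'}-S_\theta\approx D(\nu')$, and $\nop{D(\nu')}\approx0$.
\item Under $P_{\theta_0}$, uniformly in $\theta$ and $\nu'$,
\[
\cL(\theta')=\cL(\theta)+q(\nu')-\tr\big(D_a(\nu)D(\nu')\big)+o_P(1).
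\]
The trace is nonnegative, and it vanishes if $\theta\in\Theta_0$.
\item Let $\theta=\theta_n$ be deterministic. Under $P_\theta$, for a suitable copy of $\xi$, we have $\cL(\theta')=\cL(\theta)+q(\nu')+o_P(1)$ uniformly in $\nu'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D=D(\nu')$ and $U=U_\alpha$. Adding $\mu'$ changes $v$ and $y$ by at most $C\int s_n(H)^{-1}\nu'(\dd H)\le C|\nu'|e^{-\omega/2}/\sqrt n$. This proves the claim on sizes.

(a) The same bound and Lemma~\ref{lem:cells}(a) give $\Gamma_{\theta'}-\Gamma_\theta\approx D$, because $|a-a_0|\le|\theta|_n/\sqrt n$ is negligible. By \eqref{eq:win1}, $\nop D$ is negligible. By \eqref{eq:U}, $\nF{U^{-1}-I}\le C\Lambda^9$. The inequality $\nF{AB}\le\nF A\nop B$ therefore gives
\begin{equation}\label{eq:conj}
U^{-1}DU^{-\top}\approx D\approx U^{-\top}DU^{-1},
\end{equation}
and (a) follows from \eqref{eq:S}.

(b) Put $R=S_{\theta'}-S_\theta$. Its operator norm is negligible, while $\nF{G_\theta}+\nF{G_{\theta'}}\le C\Lambda^9$. The resolvent identity gives
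\[
G_{\theta'}-G_\theta=(I-G_\theta)R(I-G_{\theta'})\approx D.
\]
The remainders $G_{\theta'}-G_\theta-D$ thus form a set of negligible radius. By Lemmas~\ref{lem:cells}(c) and~\ref{lem:ident}, this set has $\log\mathsf N(\cdot,\eta)\le C\Lambda\log^2(2+\Lambda^{18}/\eta)$. Lemma~\ref{lem:max}(a) shows that, uniformly,
\begin{equation}\label{eq:random}
Q_n(G_{\theta'})-Q_n(G_\theta)=Q_n(D)+o_P(1).
\end{equation}
For the deterministic term put $S_u=S_\theta+uR$, $0\le u\le1$. Since $|x(1+x)^{-2}-x|\le Cx^2$ for $1+x\ge c$,
\[
\frac{\dd}{\dd u}\psi(S_u)=\tr\big(S_u(I+S_u)^{-2}R\big)=\tr(S_uR)+O\big(\nF{S_u}^2\nop R\big).
\]
Hence $\psi(S_{\theta'})-\psi(S_\theta)\approx\tr(S_\theta D)+\frac12\nF D^2$. By \eqref{eq:decomp}, \eqref{eq:conj} and \eqref{eq:win2},
\[
\tr(S_\theta D)\approx\tr\big((vI+yB_a+D_a(\nu)-F_\alpha)D\big)\approx\tr(D_a(\nu)D).
\]
The last trace is nonnegative because both matrices have nonnegative entries. Finally, \eqref{eq:win1} and Proposition~\ref{prop:coupling} give $Q_n(D)-\frac12\nF D^2=q(\nu')+o_P(1)$ uniformly. Insert these expansions in \eqref{eq:L}.

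(c) Under $P_\theta$ the vector $Z_n'=(I+S_\theta)^{-1/2}Z_n$ is standard normal. Let $Q_n'$ be the corresponding quadratic form. As in \eqref{eq:L},
\[
\cL(\theta')-\cL(\theta)=Q_n'\big(I-(I+S')^{-1}\big)-\psi(S'),\qquad S'=(I+S_\theta)^{-1/2}R(I+S_\theta)^{-1/2}.
\]
Since $\nF{(I+S_\theta)^{-1/2}-I}\le C\Lambda^9$, we have $S'\approx D$. Therefore $I-(I+S')^{-1}\approx D$ and $\psi(S')\approx\frac12\nF D^2$. The remainders obey the same entropy bound as in (b). We conclude as there, applying Proposition~\ref{prop:coupling} to $Z_n'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}
Take the true parameter as base point. Let $\widehat\theta_0$ maximize $\cL$ over $\Theta_0$ and put $\cL_0=\cL(\widehat\theta_0)\ge0$, so that $\LR_n^{(m)}=\sup_{\Theta_m}\cL-\cL_0$. By \eqref{eq:loc}, only parameters of size at most $\Lambda^8$ matter, and $\widehat\theta_0$ is one of them. Write such a parameter as $\theta=\theta^{\rm out}\oplus\nu'$, where $\theta^{\rm out}$ puts no mass on the window. Proposition~\ref{prop:expand}(b) gives, uniformly over these $\theta$ and over $|\nu'|\le\Lambda^8$,
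\begin{equation}\label{eq:sandwich}
\cL(\theta)\le\cL(\theta^{\rm out})+q(\nu')+o_P(1),\qquad
\cL(\widehat\theta_0\oplus\nu')=\cL_0+q(\nu')+o_P(1).
\end{equation}
If $\mu$ is carried by the window, then $\theta^{\rm out}\in\Theta_0$ and $\cL(\theta^{\rm out})\le\cL_0$.

\emph{Parts (i) and (ii).} We have $\sup_{u\ge0}q(u\delta_H)=\xi(H)_+^2$, attained at $u=\xi(H)_+$. Let $E\subset\cI_n$ be compact. By \eqref{eq:sandwich}, the supremum of $\cL-\cL_0$ over one-point measures located in $E$ is $\max_E\xi_+^2+o_P(1)$. Points outside the window contribute $o(\log\Lambda)$ by \eqref{eq:edgem}. Hence
\[
\LR_n^{(1)}=\max_{\cI_n}\xi_+^2+o_P(1).
\]
Lemma~\ref{lem:limit}(a), applied on the two independent sides, gives (i).

For $0<u<1$, let $E$ be the part of one side with $t\le u\Lambda$. The centered maxima of $\xi_+^2$ over $E$ and over the rest of the window converge jointly to independent variables, with distribution functions $\exp(-ue^{-x/2}/(4\pi))$ and $\exp(-(2-u)e^{-x/2}/(4\pi))$. The first is the larger with probability $u/2$, and ties have probability zero. So $P(\widehat H_n\in E)\to u/2$, which is (ii).

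\emph{Part (iii).} The covariances of $\xi$ are nonnegative. Hence $q(\nu')\le j\max_{\cI_n}\xi_+^2$ if $\nu'$ has $j$ atoms. If $j=m$, then $\cL(\theta^{\rm out})\le\cL_0$. If $j<m$, then $\cL(\theta^{\rm out})\le\log^4\omega$ by \eqref{eq:edgem}. Thus $\LR_n^{(m)}\le2m\log\Lambda+O_P(1)$.

Conversely, take $m$ intervals of length $\Lambda/(3m)$ in the window, separated by gaps of the same length. Put mass $\xi_+$ at the maximizer of $\xi$ in each. The cross terms in $q$ are $o_P(1)$, so $q(\nu')=2m\log\Lambda+O_P(1)$ by Lemma~\ref{lem:limit}(a). Now use the second relation in \eqref{eq:sandwich}.

\emph{Part (iv).} Let $\cW$ be the supremum of $q$ over all measures on the window. It is the sum of two independent copies of $\cW([\omega,\Lambda-\omega])$, and it is attained at a measure of mass $O_P(\Lambda)$. By \eqref{eq:sandwich} and \eqref{eq:edge},
\[
\cW+o_P(1)\le\LR_n^{(\infty)}\le\cW+\omega^4+o_P(1).
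\]
Lemma~\ref{lem:limit}(b) gives $\E\cW=\kappa\Lambda+O(\omega)$. Part (c) of that lemma completes the proof, with $\varsigma_n^2=\Var\,\cW$. \qed

\section{The detection boundary}
\subsection{The likelihood ratio under alternatives}
Put $\chi(S)=\tr S-\log\det(I+S)$, so that $\chi(S_\theta)=2\KL(P_\theta\,\|\,P_{\theta_0})$. For $\theta_1\in\Theta_0$, the precision matrix $\Sigma_n(\theta_1)^{-1}$ is a multiple of $(I-e^{-a_1}\Pi)^\top(I-e^{-a_1}\Pi)$, where $a_1=\alpha_1\Delta$. Hence
\begin{equation}\label{eq:span}
\Sigma_n(\theta_1)^{-1}\in\operatorname{span}\{I,\ \Pi+\Pi^\top,\ \Pi^\top\Pi\}.
\end{equation}

\begin{lemma}\label{lem:power}
\begin{enumerate}
\item If $\theta=\theta_n\in\Theta_\infty$ and $K_n(\theta)\to\infty$, then under $P_\theta$
\[
\ell_n(\theta)-\sup_{\Theta_0}\ell_n\ge(1-o_P(1))K_n(\theta).
\]
\item If the base point attains the minimum defining $K_n(\theta)$, then $|\theta|_n\le C\Lambda(1+K_n(\theta))$.
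\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta_1\in\Theta_0$ let $A=\Sigma_n(\theta)^{1/2}\Sigma_n(\theta_1)^{-1}\Sigma_n(\theta)^{1/2}-I$. If $Q_n'$ is formed from the standard normal vector $\Sigma_n(\theta)^{-1/2}X^{(n)}$, then
\[
2\big(\ell_n(\theta)-\ell_n(\theta_1)\big)=Q_n'(A)+\chi(A),\qquad \chi(A)=2\KL(P_\theta\,\|\,P_{\theta_1})\ge2K_n(\theta).
\]
By \eqref{eq:span}, the matrices $A$ lie in a space of dimension at most four. Lemma~\ref{lem:max}(b) gives $|Q_n'(A)|\le O_P(1)\nF A$ simultaneously for all $\theta_1$.

From $x-\log(1+x)\ge cx^2/(1+|x|)$ we get
\[
\nF A^2\le C(1+\nop{I+A})\chi(A),\qquad \lambda_k(I+A)\le2+C\chi(A)/k.
\]
The matrix $A$ has the same spectrum as $S_\theta$ with base point $\theta_1$. So Lemma~\ref{lem:eig} yields
\[
\nop{I+A}\le Ck^{2H_+-1}+Ck^{2H_+-2}\chi(A),\qquad 1\le k\le n/2.
\]
Taking $k$ fixed but arbitrarily large shows that $\nF A=o(\chi(A))$ uniformly in $\theta_1$, which proves (a). Taking $k=1$ gives $\nF A\le C(1+\chi(A))$, and (b) follows from Lemma~\ref{lem:ident}.
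\end{proof}

\begin{lemma}\label{lem:alt}
Let $\theta=\theta_0\oplus\nu$, with $\nu$ on the window and $|\nu|\le\Lambda^3$. Then $K_n(\theta)\approx\frac12\|\nu\|_\varrho^2$, and $\sup_{\Theta_0}\cL=O_P(1)$ under $P_\theta$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:expand}(a), $S_\theta\approx D(\nu)$ and $\chi(S_\theta)\approx\frac12\nF{D(\nu)}^2\approx\|\nu\|_\varrho^2$.

Let $\theta_1=(\alpha,\tau,0)\in\Theta_0$. Then $G_{\theta_1}=I-U_\alpha^\top U_\alpha/(1+v)$ with $1+v\asymp1$. Reversing the order of the coordinates fixes $D_H$ and transposes the Toeplitz matrix $U_\alpha$. Since $\tr D_H=0$, it follows that $\tr(D_HG_{\theta_1})=-\tr(D_HF_\alpha)/(1+v)$. Also $\nop{I+S_{\theta_1}}\le C$, so Lemma~\ref{lem:ident} gives $|\theta_1|_n\le C(1+\nF{G_{\theta_1}})$. By \eqref{eq:win2} and \eqref{eq:below}, for some negligible $\eta_n$,
\begin{equation}\label{eq:mean}
\E_\theta\cL(\theta_1)=\tr(S_\theta G_{\theta_1})-\psi(S_{\theta_1})\le\eta_n(1+\nF{G_{\theta_1}})-c\nF{G_{\theta_1}}^2.
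\end{equation}
The maximum of the right side is negligible, and the left side vanishes at $\theta_1=\theta_0$. As $2\KL(P_\theta\,\|\,P_{\theta_1})=\chi(S_\theta)-\E_\theta\cL(\theta_1)$, the first claim follows.

By \eqref{eq:span}, Lemma~\ref{lem:max}(b) and $\nop{I+S_\theta}\le2$, we have $|\cL(\theta_1)-\E_\theta\cL(\theta_1)|\le O_P(1)\nF{G_{\theta_1}}$ simultaneously for all $\theta_1$. Together with \eqref{eq:mean} this gives the second claim.
\end{proof}

\begin{remark}[The boundary in the original parameters]
Take $\mu=\sigma^2\delta_H$ in Lemma~\ref{lem:alt}, with $|\nu|\ge1$. Since $H(2H-1)\to3/8$ on the window, \eqref{eq:nu} and \eqref{eq:zeta} give
\[
K_n(\theta)\sim\frac9{128}\,\frac{\sigma^4}{\tau^4}\,T_n\,\frac{T_n^{4H-3}-\Delta_n^{4H-3}}{4H-3}.
\]
The least favorable one-component alternatives are of this form, with the right side close to $\log\Lambda$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:detect}: upper bounds}
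It suffices to consider arbitrary sequences of null and alternative parameters.

\emph{Part (i).} Let $z>1$, and reject if $\LR_n^{(m)}>(1+z)m\log\Lambda$. The level tends to zero by Theorem~\ref{thm:null}(iii). The power tends to one by Lemma~\ref{lem:power}(a).

\emph{Part (ii).} Reject if $\LR_n^{(1)}>2\log\Lambda+\log\log\Lambda$, or if the same statistic with $H$ restricted to $\cH_n\setminus\cI_n$ exceeds $\log\Lambda$. The level tends to zero by Theorem~\ref{thm:null}(i) and \eqref{eq:edgem}. Let $\theta=(\alpha,\tau,\sigma^2\delta_H)$ satisfy $K_n(\theta)\ge k_n$. If $H\notin\cI_n$ or $K_n(\theta)>\Lambda$, the power tends to one by Lemma~\ref{lem:power}(a).

In the remaining case Lemma~\ref{lem:power}(b) gives $|\nu|\le C\Lambda^2$. A change of base point changes \eqref{eq:nu} by a bounded factor. So we may take $\theta_0=(\alpha,\tau,0)$ and write $\theta=\theta_0\oplus u\delta_H$ with $u\le\Lambda^3$. By Lemma~\ref{lem:alt}, $u\ge\sqrt{2\log\Lambda}+x-o(1)$. With $Q_n'$ formed from $(I+S_\theta)^{-1/2}Z_n$, we have under $P_\theta$
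\[
\LR_n^{(1)}\ge\cL(\theta)-O_P(1)=Q_n'(S_\theta)+\chi(S_\theta)-O_P(1)=2uY_n+u^2-O_P(1).
\]
Here $Y_n=\frac12Q_n'(D_H)\dto\mathcal N(0,1)$ by Proposition~\ref{prop:coupling}. The test can accept only if
\[
Y_n\le\frac{2\log\Lambda-u^2}{2u}+o_P(1)\le-x+o_P(1).
\]
Thus its risk is at most $\Phi(-x)+o(1)$.

\emph{Part (iii).} Let $k_n/\sqrt\Lambda\to\infty$. The risk decreases with the separation, so we may assume $k_n\le\Lambda$. Reject if $\LR_n^{(\infty)}>\kappa\Lambda+k_n$. The level tends to zero by Theorem~\ref{thm:null}(iv). If $K_n(\theta)>(\kappa+1)\Lambda$, Lemma~\ref{lem:power}(a) suffices.

Otherwise choose the base point as in Lemma~\ref{lem:power}(b), so that $|\theta|_n\le C\Lambda^2$. Then
\[
\LR_n^{(\infty)}\ge\sup_{|\nu'|\le\Lambda^8}\big(\cL(\theta\oplus\nu')-\cL(\theta)\big)+2\Big(\ell_n(\theta)-\sup_{\Theta_0}\ell_n\Big).
\]
By Proposition~\ref{prop:expand}(c) and Lemma~\ref{lem:limit}, the first term is $\kappa\Lambda+O_P(\sqrt\Lambda)$ under $P_\theta$. The second is at least $(2-o_P(1))k_n$. So the power tends to one. \qed

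\subsection{Proof of Theorem~\ref{thm:detect}: lower bounds}
We use the first and second moment methods of Gaussian signal detection \cite{IS}. Fix $\theta_0\in\Theta_0$. If a prior is carried by the alternatives and $\bar L$ is the prior mean of $e^{\cL(\theta)/2}$, then every test has risk at least $\E_{\theta_0}\min(1,\bar L)$.

\emph{Parts (i) and (ii).} On one side of the window choose $mp$ points at spacing $\omega$ in $t$, where $p=\lfloor\Lambda/(2m\omega)\rfloor$, and divide them into $m$ groups of $p$. Draw one point $t_i$ uniformly and independently from each group, and let $\theta=\theta_0\oplus u\sum_i\delta_{t_i}$. In (i) take $u^2=2z'\log\Lambda$ with $\max(z,1/2)<z'<1$. In (ii) take $u=\sqrt{2\log\Lambda}+x+1/\Lambda$. Since $\varrho(\omega)$ is negligible, Lemma~\ref{lem:alt} gives $K_n(\theta)\approx mu^2/2$. So the prior is carried by the alternatives.

The covariance matrix of $\xi$ at the chosen points differs negligibly from the identity. These values can therefore be coupled with independent standard normal variables $Y_{ij}$, with uniform error $o_P(1/\Lambda)$. By Proposition~\ref{prop:expand}(b),
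\[
\bar L=(1+o_P(1))\prod_{i=1}^m\Big(\frac1p\sum_{j=1}^pe^{uY_{ij}-u^2/2}\Big).
\]
Put $b=\sqrt{2\log p}=\sqrt{2\log\Lambda}+o(1)$. With probability tending to one, no $Y_{ij}$ exceeds $b$. After inserting the indicators $\mathbf 1\{Y_{ij}\le b\}$, each factor has mean $\Phi(b-u)$ and variance at most
\[
p^{-1}e^{u^2}\Phi(b-2u)\le\frac{e^{-(b-u)^2}}{2u-b}\to0.
\]
Hence $\bar L\to1$ in probability in (i), and $\bar L\to\Phi(-x)$ in (ii). Both lower bounds follow.

\emph{Part (iii).} Let $j=\lceil k_n\rceil+1=o(\sqrt\Lambda)$ and $p=\lfloor\Lambda/(3j)\rfloor$. On one side of the window choose $j$ groups of $p$ consecutive integers $t$, separated by gaps of length $p$. Draw $t_i$ uniformly and independently from the $i$th group, and let $\theta=\theta_0\oplus\sqrt2\sum_i\delta_{t_i}$. Since $p\ge\sqrt\Lambda$, correlations between groups are negligible. Lemma~\ref{lem:alt} gives $K_n(\theta)\approx j\ge k_n+1$.

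Let $\theta'$ be an independent draw, with points $t_i'$. A Gaussian integral gives
\[
\E_{\theta_0}e^{(\cL(\theta)+\cL(\theta'))/2}=\det(I-S_\theta S_{\theta'})^{-1/2}.
\]
By Proposition~\ref{prop:expand}(a), $\nF{S_\theta S_{\theta'}}$ is negligible. So the logarithm of the right side is, up to negligible errors,
\[
\tfrac12\tr(S_\theta S_{\theta'})\approx2\sum_{i=1}^j\varrho(t_i-t_i').
\]
Because $\sum_{t\in\mathbb Z}(e^{2\varrho(t)}-1)<\infty$, averaging over the two draws gives
\[
\E_{\theta_0}\bar L^2\le(1+o(1))(1+C/p)^j\to1,
\]
as $j/p=O(j^2/\Lambda)\to0$. Since $\E_{\theta_0}\bar L=1$, we have $\bar L\to1$ in probability, and the risk tends to one. \qed

\section{Concluding summary}
Let $H$ range over a compact interval with $3/4$ in its interior. For every high-frequency mesh and every horizon, the results are as follows.
\[
\begin{array}{lcc}
\text{alternative}&\text{likelihood ratio statistic under the null}&\text{detection boundary}\\ \hline
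\text{one component}&2\log\log\log n+\text{Gumbel}&\log\log\log n\\
m\text{ components}&2m\log\log\log n+O_P(1)&m\log\log\log n\\
\text{arbitrary }\mu&\kappa\log\log n+O_P(\sqrt{\log\log n})&\text{order }\sqrt{\log\log n}
\end{array}
\]
All of this divergence comes from a shrinking neighborhood of the semimartingale threshold. That threshold also attracts the maximum likelihood estimator when there is no fractional component. An estimate of $H$ close to $3/4$ is therefore not by itself evidence of long memory.

The statements are asymptotic and the logarithms grow very slowly, so critical values at a given sample size are better obtained by simulating the null model. We have treated a process started at zero, with constant volatility and with $H$ bounded away from $0$ and $1$. The stationary initial law, and null hypotheses that already contain a fractional component, are not covered.

\end{document}
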